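\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Distributed Alignment on Directed Networks:\\ The Price of Silence for Anonymous Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic alignment on an arbitrary directed network. Each of $n$ agents holds a real number, initially zero. In every round it measures, with noise, its offset from a weighted average of the agents it watches. It then moves and drifts. Noise and drift are Gaussian, and the variance of the drift is at most that of the noise. On the complete graph, Korman and Vacus showed that weighted averaging performs as well as a master agent who sees all measurements. On the directed ring, weighted averaging loses a factor $\Omega(n/\log n)$.

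We give a linear algorithm that sends no messages, does not know the network, and stores $O(\log H)$ numbers per agent. On every network, in each of the first $H$ rounds, its mean-square disagreement is within a factor $O(\mu\log H)$ of the centralized optimum. Here $\mu$ is the largest influence of an agent, which equals $1$ on balanced networks. The bound holds for all seminorm measures of disagreement at once, including the diameter. It holds forever if $H$ is at least the relaxation time of the network multiplied by the noise-to-drift ratio.

We prove that this guarantee has the optimal order for anonymous agents. When noise and drift have equal variance and $H$ is polynomially larger than $\mu$, there are networks on which every anonymous algorithm loses a factor $\Omega(\mu\log H)$, in some round and for some measure. This holds even for nonlinear, randomized algorithms designed for the network.
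\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A group that must keep a common heading, or a common time, faces two sources of error. The value held by each member drifts, and each member perceives the others imprecisely. The members could pool their observations and let a central unit decide how everyone should move. They could also stay silent, each reacting only to what it senses. We call the ratio between the best performances in these two settings the \emph{price of silence}.

Korman and Vacus~\cite{KV} discovered that this price is exactly $1$ when every agent senses the average of the whole group. A silent agent knows less about its own deviation than the central unit does. However, the missing information is held by other agents, whose moves put it to use.

In most groups an agent senses only part of the population, and sensing need not be mutual. A bird has a blind angle, and a vehicle watches the vehicle in front of it. The explanation above then breaks down. An error can travel through the network as a wave, which is obvious to a central unit and nearly invisible to each agent. This leads to three questions.
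\begin{itemize}
\item Can silent agents compete with a central unit on an arbitrary directed network?
\item Which property of the network governs the loss?
\item Can nonlinear strategies, such as signaling by movement, reduce the loss?
\end{itemize}
We answer these questions for anonymous agents, up to a constant factor in the worst case.

\subsection{The alignment problem on a network}

A \emph{network} on $n\ge 2$ agents is a row-stochastic matrix $P$. Agent $i$ \emph{watches} Agent $j$ if $P_{ij}>0$. Put $L=I-P$. The positions at round $t$ form a vector $\theta^{(t)}\in\R^n$, with $\theta^{(0)}=0$. In round $t$, Agent $i$ obtains a measurement $Y_i^{(t)}$, makes a move $d\theta_i^{(t)}$, and drifts:
\begin{equation}\label{eq:model}
Y_i^{(t)}=\sum_j P_{ij}\theta_j^{(t)}-\theta_i^{(t)}+\eps_i^{(t)},
\qquad
\theta_i^{(t+1)}=\theta_i^{(t)}+d\theta_i^{(t)}+\delta_i^{(t)} .
\end{equation}
All the variables $\eps_i^{(t)}\sim\calN(0,\sigma_m^2)$ and $\delta_i^{(t)}\sim\calN(0,\sigma_d^2)$ are independent. We assume $0<\sigma_d\le\sigma_m$, as is the case when measurements are frequent, and we write
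\[
\rho=\sigma_d/\sigma_m .
\]
Section~\ref{sec:discussion} treats larger drifts and random initial positions. The dynamics of~\cite{KV} correspond to $P_{ij}=1/(n-1)$ for $i\neq j$.

In a \emph{centralized} algorithm, every move may depend on all measurements made so far. In a \emph{distributed} algorithm, the move of an agent is a measurable function of its own measurements so far and of its private random coins. A distributed algorithm is \emph{anonymous} if all agents use the same functions and identically distributed coins. These functions may depend on the round and on $P$.

\begin{definition}[Cost]
A \emph{measure of disagreement} is a seminorm $\Phi$ on $\R^n$ with $\Phi(\one)=0$. The \emph{cost} of an algorithm at round $t$ is $\E\,\Phi(\theta^{(t)})^2$. Its infimum over centralized algorithms is denoted $\OPT_t(\Phi)$.
\end{definition}

Examples include the distance of a given agent from the center of mass, the distance between the means of two subgroups, and the diameter $\max_{i,j}|\theta_i-\theta_j|$.

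\begin{definition}[Competitiveness]\label{def:comp}
An algorithm is \emph{$R$-competitive at round $t$} if $\E\,\Phi(\theta^{(t)})^2\le R\cdot\OPT_t(\Phi)$ for every measure of disagreement $\Phi$.
\end{definition}

Let $|\cdot|$ be the Euclidean norm on vectors, and let $V=\{v\in\R^n:\one^\top v=0\}$.

\begin{definition}[Influence and relaxation time]
The \emph{influence} and the \emph{relaxation time} of a network are
\[
\mu=\sup_{k\ge0}\ \max_j\ \sum_i (P^k)_{ij},
\qquad
\tau=\sup_{v\in V\setminus\{0\}}\frac{|v|}{|L^\top v|}.
\]
\end{definition}

Thus $\mu\in[1,n]$ is the largest total weight that one agent receives under repeated averaging. It equals $1$ exactly when $P$ is doubly stochastic, and we then call the network \emph{balanced}. For uniform averaging over neighbors in an undirected graph, $\mu$ is at most the ratio of the largest to the smallest degree. The time $\tau$ is finite exactly when $P$ has a unique stationary distribution.

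Throughout, $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

\subsection{Our results}

\noindent{\bf Intuition: the directed ring.}
Suppose that Agent $i$ watches only Agent $i+1 \pmod n$, that $\rho=1$, and consider an error shaped as a wave of length $\ell$. A central unit can detect and cancel it in about $\ell$ rounds. Under a \emph{weighted-average} algorithm, $d\theta_i^{(t)}=\rho^{(t)}Y_i^{(t)}$, the wave is handed from agent to agent and survives for about $\ell^2$ rounds.

Now let each agent mix a small share of old information into its move. A share that is about $\ell$ rounds old is out of phase with the wave, and damps it. To damp the wave at the centralized rate, this share should be about $1/\ell$. It then adds a constant to the mean reaction time of the agent. There are $\log n$ scales $\ell$ to serve, so we divide every share by $\log n$. The reaction time stays bounded, and every wave is damped at a $1/\log n$ fraction of the centralized rate.

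\medskip
\noindent{\bf One algorithm for all networks.}
Given $H\ge2$, define
\[
J=\lceil\log_2(36H)\rceil,\qquad r_j=2^{-j}\quad(0\le j\le J),\qquad
p_j=\frac{r_j}{2J}\quad(1\le j\le J),\qquad p_0=1-\sum_{j=1}^Jp_j .
\]
In Algorithm~\ref{alg:M}, $u$ is the sum of the agent's past moves, and $u+\rho Y_i^{(t)}$ is the target that a weighted-average step would choose. The agent keeps running averages of its targets on $J+1$ time scales.

\begin{algorithm}[ht]
\SetAlgoLined
Set $u=x_0=\dots=x_J=0$\;
\ForEach{round $t$}{
Set $x_j\leftarrow(1-r_j)\,x_j+r_j\,(u+\rho Y_i^{(t)})$ for $j=0,\dots,J$\;
Move by $d\theta_i^{(t)}=\sum_{j=0}^Jp_jx_j-u$\;
Set $u\leftarrow u+d\theta_i^{(t)}$\;
}
\caption{Multi-scale memory $\calM(H)$, as executed by Agent $i$}\label{alg:M}
\end{algorithm}

The algorithm is anonymous and depends only on $\rho$ and $H$. The following theorem, proved in Section~\ref{sec:upper}, needs no symmetry or normality of $P$.

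\begin{theorem}\label{thm:upper}
Let $\sigma_d\le\sigma_m$ and $H\ge2$. On every network, $\calM(H)$ is $(C\mu\ln H)$-competitive at every round $t\le H$. If $H\ge\tau/\rho$, it is $(C\mu\ln H)$-competitive at every round.
\end{theorem}

A strongly connected balanced network whose positive weights are at least $p_{\min}$ has $\tau\le2n^2/p_{\min}$ (Claim~\ref{cl:tau}). So if $1/p_{\min}$ and $1/\rho$ are polynomial in $n$, one algorithm is $O(\log n)$-competitive on all such networks, at all times.

\medskip
\noindent{\bf A matching lower bound.}
In decentralized control, nonlinear strategies can outperform linear ones even when all noises are Gaussian~\cite{Wit}. We show in Section~\ref{sec:lower} that they do not let anonymous agents improve on Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $\sigma_d=\sigma_m$. There is an absolute constant $N_0$ such that, for all integers $\mu\ge1$ and $N\ge\max(N_0,\mu^4)$, some network has the following properties.
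\begin{enumerate}
\item It has influence $\mu$, relaxation time at most $N^2$, and between $N$ and $N^{102}$ agents.
\item Every anonymous algorithm that is $R$-competitive on it at all rounds $t\le N$ has $R\ge c\,\mu\ln N$.
\end{enumerate}
\end{theorem}

On these networks $\calM(N^2)$ is $(C\mu\ln N)$-competitive at all rounds. Hence, in this range of parameters, the worst-case price of silence for anonymous agents is $\Theta(\mu\log H)$. In particular, it is $\Theta(\log n)$ on strongly connected balanced networks whose positive weights are at least $1/n$.

Theorem~\ref{thm:lower} uses the full strength of Definition~\ref{def:comp}: its proof involves early rounds, and distances between the means of subgroups. For linear algorithms, the logarithmic loss already appears on the plain ring, for a single agent, and at arbitrarily late times. We call an anonymous algorithm \emph{linear} if $d\theta_i^{(t)}=\sum_{s\le t}c_{t,s}Y_i^{(s)}$ for deterministic coefficients $c_{t,s}$.

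\begin{theorem}\label{thm:ring}
Consider the directed ring with $n\ge4$ even and $\sigma_d=\sigma_m=1$. Let $\Phi$ be the distance of Agent $1$ from the center of mass.
\begin{enumerate}
\item[(a)] For $t\ge n$, $\OPT_t(\Phi)=\Theta(\log n)$.
\item[(b)] For $t\ge n^2$, every weighted-average algorithm with deterministic weights $\rho^{(t)}$ has cost $\Omega(n)$.
\item[(c)] At every round, $\calM(n)$ has cost $O(\log^2n)$.
\item[(d)] Every anonymous linear algorithm has cost $\Omega(\log^2n)$ on average over any $n/2$ consecutive rounds $t\ge1$.
\end{enumerate}
\end{theorem}

Finally, identities do not remove the nearly linear dependence on $\mu$. In the \emph{directed path}, Agent $1$ watches only itself and Agent $i+1$ watches only Agent $i$. Its influence is $\mu=n$.

\begin{claim}\label{cl:path}
On the directed path with $\sigma_d=\sigma_m=1$, let $\Phi(\theta)=|\theta_1-\theta_n|$. Then $\OPT_t(\Phi)\le6+4\ln n$ for all $t$. Every distributed algorithm, anonymous or not, has cost at least $n-1$ for all $t\ge n-1$.
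\end{claim}

\subsection{Related works}

The model, the centralized benchmark, and the use of the Kalman filter to compute that benchmark come from Korman and Vacus~\cite{KV}. For spatially invariant systems, Arbelaiz et al.~\cite{ABHJ} study how far the optimal filter must reach for measurements, and identify cases in which it is completely decentralized.

The steady-state error of linear consensus under noise has been studied extensively, see~\cite{XBK,JO} and, for directed graphs,~\cite{YSL,OMG}. Bamieh et al.~\cite{BJMP} proved that static, local, spatially invariant feedback with bounded gains leaves a variance of order $n$ on a ring. Tegling et al.~\cite{TMSB} showed that one additional state per agent does not change this order. Theorem~\ref{thm:ring}(c) lies outside their setting, because it uses $\Theta(\log n)$ states tuned to $n$. The rule closest in form to ours is that of Wang et al.~\cite{Wang}, who mix the current target with a single delayed target on undirected graphs. We are not aware of earlier competitive guarantees for silent agents with noisy measurements on general directed networks.

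The role of influential agents in repeated averaging was brought out by Golub and Jackson~\cite{GJ}. Our parameter $\mu$ appears in the work of Bullo, Fagnani and Franci~\cite{BFF}, who call a sequence of networks \emph{pre-uniformly wise} if $\mu=o(n)$.

Several of our tools have precedents. Dungey~\cite{Dun} showed that suitable heavy-tailed mixtures of the powers of a power-bounded operator satisfy a strong resolvent condition. Our mixture of delays is similar in spirit, but has bounded mean. Splitting a budget evenly among scales is familiar from Kleinberg's small-world model~\cite{Kle}. Claim~\ref{cl:poisson} is a variant of Littlewood's subordination principle~\cite{Dur}. The nuclear norm of the summation matrix, which produces our $\log^2$ lower bounds, plays the same role in private continual counting~\cite{HUU}.

\section{Warm-up proofs}\label{sec:warm}

This section proves Claim~\ref{cl:path} and Theorem~\ref{thm:ring}, taking Theorem~\ref{thm:upper} for granted in part~(c). It also introduces two lemmas that are used later. The first describes the benchmark, and is proved in Appendix~\ref{app:kalman}. Let $|L|=(L^\top L)^{1/2}$, and define
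\[
b_0(x)=0,\qquad b_{t+1}(x)=1+\frac{b_t(x)}{1+x^2b_t(x)},\qquad S_t=\sigma_d^2\,b_t(\rho|L|).
\]

\begin{lemma}\label{lem:opt}
For every $\Phi$ we have $\OPT_t(\Phi)=\E\,\Phi(Z_t)^2$, where $Z_t\sim\calN(0,S_t)$. For $t\ge1$ and $x\ge0$,
\[
\frac1{1/t+x}\ \le\ b_t(x)\ \le\ \min\Big(t,\,1+\frac1x\Big).
\]
\end{lemma}

\begin{proof}[Proof of Claim~\ref{cl:path}]
Here $L^\top L$ is the Laplacian of the undirected path. So the nonzero eigenvalues of $|L|$ are $2\sin(\pi k/2n)\ge2k/n$ for $1\le k<n$, and its unit eigenvectors have entries of modulus at most $\sqrt{2/n}$. Lemma~\ref{lem:opt} gives
\[
\OPT_t(\Phi)\le2+\sum_{k=1}^{n-1}\frac8n\cdot\frac n{2k}\le6+4\ln n .
\]
In a distributed algorithm, the moves of Agent $1$ are independent of its drifts, since its measurements are pure noise. Its last $n-1$ drifts have not yet affected Agent $n$. Their sum is therefore an independent summand of $\theta_1^{(t)}-\theta_n^{(t)}$, of variance $n-1$.
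\end{proof}

Let $\Gamma$ be the $N\times N$ matrix with ones on and below the diagonal, and zeros above it. Its singular values, in decreasing order, are (see, e.g.,~\cite{HUU})
\begin{equation}\label{eq:gamma}
s_k(\Gamma)=\Big(2\sin\frac{(2k-1)\pi}{4N+2}\Big)^{-1}\ \ge\ \max\Big(\frac12,\frac N{\pi k}\Big),\qquad 1\le k\le N .
\end{equation}
We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of the singular values. The next lemma is the source of the logarithmic loss. In it, $T$ describes how an agent responds to the trajectory it watches, and $Q$ is the covariance of a trajectory over time.

\begin{lemma}\label{lem:causal}
Let $T$ be a strictly lower triangular $N\times N$ matrix, let $Q\succeq0$, and let $\beta>0$. Suppose that
\begin{equation}\label{eq:lyap}
Q-TQT^\top\succeq\beta\,(I-T)\Gamma\Gamma^\top(I-T)^\top .
\end{equation}
Then $\tr(MQM^\top)\ge\beta\,\|M\Gamma\|_*^2/N$ for every $N\times N$ matrix $M$.
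\end{lemma}

\begin{proof}
The right-hand side of Eq.~\eqref{eq:lyap} is positive definite, and hence so is $Q$. Let $G=(I-T)^{-1}$. Then $GT=G-I$, and $\tr G=N$ because $T$ is strictly triangular. Multiplying Eq.~\eqref{eq:lyap} by $G$ on the left and by $G^\top$ on the right gives
\[
GQ+QG^\top-Q\succeq\beta\,\Gamma\Gamma^\top .
\]
Multiply by $Q^{-1/2}$ on both sides and take traces. This yields $N=2\tr G-N\ge\beta\|Q^{-1/2}\Gamma\|_F^2$. The lemma follows from $\|M\Gamma\|_*\le\|MQ^{1/2}\|_F\,\|Q^{-1/2}\Gamma\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
The matrix $L$ is circulant, with eigenvalues $\lambda_k=1-e^{2\pi\mathrm ik/n}$, and $|\lambda_k|=2\sin(\pi k/n)$.

(a) and (c). By Lemma~\ref{lem:opt}, $\OPT_t(\Phi)=\frac1n\sum_{k=1}^{n-1}b_t(|\lambda_k|)$. This is $O(\log n)$ for all $t$, and $\Omega(\log n)$ for $t\ge n$. Since $\mu=1$ and $\tau=1/|\lambda_1|\le n$, Theorem~\ref{thm:upper} gives~(c).

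(b) Let $v_t$ be the variance of the unitary Fourier coefficient of $\theta^{(t)}$ that corresponds to $\lambda_1$. For every real $a$,
\[
|1-a\lambda_1|^2=1-a(1-a)|\lambda_1|^2\ge\cos^2(\pi/n).
\]
Hence $v_{t+1}\ge\cos^2(\pi/n)\,v_t+1$, and so $v_t\ge cn^2$ for $t\ge n^2$. By symmetry and Parseval's identity, the cost is at least $v_t/n$.

(d) Let $N=n/2$ and consider rounds $t_0+1,\dots,t_0+N$. Set all noises to zero, except for the drifts $\delta_i=(\delta_i^{(t_0)},\dots,\delta_i^{(t_0+N-1)})$. By linearity and independence, this does not increase the cost. The trajectory $x_i\in\R^N$ of Agent $i$ over these rounds then satisfies $x_i=\Gamma\delta_i+F(x_{i+1}-x_i)$, where the matrix $F$ is strictly lower triangular and does not depend on $i$. With $T=(I+F)^{-1}F$, this reads
\[
x_i=Tx_{i+1}+(I-T)\Gamma\delta_i .
\]
Since $T^N=0$, the vector $x_i$ depends only on $\delta_i,\dots,\delta_{i+N-1}$. Thus $x_{i+1}$ is independent of $\delta_i$, and the common covariance $Q$ of the $x_i$ satisfies Eq.~\eqref{eq:lyap} with $\beta=1$. Lemma~\ref{lem:causal} with $M=I$, together with Eq.~\eqref{eq:gamma}, gives $\tr Q\ge N\ln^2N/\pi^2$.

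The vectors $x_1$ and $x_{N+1}$ are independent, so $\E|x_1-x_{N+1}|^2=2\tr Q$. By symmetry, this quantity is at most four times the total cost over the $N$ rounds.
\end{proof}

\section{Solving the alignment problem on every network}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. The benchmark is governed by the singular values of $L$, whereas the algorithm acts through the powers of $P$. In general no basis diagonalizes both. We therefore compare the two one time scale at a time.

\subsection{Rephrasing the algorithm with generating functions}

Define
\[
A=\rho L^\top,\qquad K=I-A,\qquad \psi(z)=\sum_{j=0}^Jp_j\,\frac{r_jz}{1-(1-r_j)z}.
\]
The matrix $A$ maps $\R^n$ into $V$, so $K$ preserves $V$. The squared spectral norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Since $\rho\le1$, each $K^k$ is a convex combination of powers of $P^\top$. Therefore
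\begin{equation}\label{eq:power}
\|K^k\|^2\le\mu\qquad\text{for all }k\ge0 .
\end{equation}

\begin{lemma}\label{lem:filter}
For $|z|<1$ we have $|\psi(z)|\le|z|$ and $|1-\psi(z)|\le\frac32|1-z|$. If $3\cdot2^{-J}\le s\le|1-z|$, then $|\psi(z)|\le1-s/(24J)$.
\end{lemma}

\begin{proof}
We have $|1-(1-r_j)z|\ge r_j$, which gives the first bound. The second follows from
\[
\Big|\frac{1-\psi(z)}{1-z}\Big|=\Big|\sum_{j=0}^J\frac{p_j}{1-(1-r_j)z}\Big|\le\sum_{j=0}^J\frac{p_j}{r_j}\le\frac32 .
\]
For the third, note that $s\le2$, and choose $1\le j\le J$ with $3r_j\le s\le6r_j$. Then $|1-(1-r_j)z|\ge s-r_j\ge2r_j$, so the $j$th term of $\psi(z)$ has modulus at most $p_j/2$. Hence $|\psi(z)|\le1-p_j/2\le1-s/(24J)$.
\end{proof}

By Eq.~\eqref{eq:power} and Lemma~\ref{lem:filter}, the function
\[
\calR(z)=(I-\psi(z)K)^{-1}=\sum_{k\ge0}\psi(z)^kK^k
\]
is analytic in the unit disc. Fix a round $t\ge1$ and a vector $v\in V$. In this section, integrals are taken with respect to the uniform probability measure on the circle $|z|=r$, where $r=t/(t+1)$.

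\begin{lemma}\label{lem:parseval}
Under $\calM(H)$, the vector $\theta^{(t)}$ is centered Gaussian, and $\Var(v^\top\theta^{(t)})\le25\,\sigma_d^2\int|\calR(z)v|^2$.
\end{lemma}

\begin{proof}
Let $U^{(t)}=\sum_{k<t}d\theta^{(k)}$, and identify each sequence with its formal generating function. The algorithm and Eq.~\eqref{eq:model} say that
\[
U=\psi\cdot(U+\rho Y),\qquad Y=-L\theta+\eps,\qquad\theta=U+\frac z{1-z}\,\delta .
\]
Eliminating $U$ and $Y$ gives $(I-\psi K^\top)\theta=z\frac{1-\psi}{1-z}\delta+\rho\psi\eps$. Hence $v^\top\theta=f^\top\delta+g^\top\eps$, where $f=z\frac{1-\psi}{1-z}\calR v$ and $g=\rho\psi\calR v$. Let $f_k$ and $g_k$ be their Taylor coefficients. By Parseval's identity,
\[
\Var(v^\top\theta^{(t)})=\sum_{k\le t}\big(\sigma_d^2|f_k|^2+\sigma_m^2|g_k|^2\big)\le r^{-2t}\int\big(\sigma_d^2|f|^2+\sigma_m^2|g|^2\big).
\]
It remains to use $r^{-2t}\le e^2$, $\rho\sigma_m=\sigma_d$, and Lemma~\ref{lem:filter}.
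\end{proof}

\subsection{The contribution of one time scale}

For $s>0$, let $B_s=\{z:|z|=r,\ s\le|1-z|<2s\}$. Since $r\ge1/2$, we have $|1-re^{\mathrm i\varphi}|\ge\sqrt2\,|\varphi|/\pi$ for $|\varphi|\le\pi$. So $B_s$ has measure at most $2s$.

\begin{lemma}\label{lem:scale}
Suppose that $s\ge3\cdot2^{-J}$ or that $H\ge\tau/\rho$. Then
\[
\int_{B_s}|\calR(z)v|^2\le C\mu J\cdot s\,v^\top(s^2I+\rho^2L^\top L)^{-1}v .
\]
\end{lemma}

\begin{proof}
Note that $AA^\top=\rho^2L^\top L$. Let $y=(s^2I+AA^\top)^{-1}v$, and put $q=v^\top y$, $v_1=sy$ and $v_2=A^\top y$. Then
\begin{equation}\label{eq:split}
v=sv_1+Av_2,\qquad|v_1|^2+|v_2|^2=q .
\end{equation}
We must bound the integral by $C\mu Jsq$. On $B_s$, Lemma~\ref{lem:filter} gives $|1-\psi|\le3s$.

\emph{Case 1: $s\ge3\cdot2^{-J}$.} From $A=(I-\psi K)-(1-\psi)K$ and Eq.~\eqref{eq:split}, we get
\[
\calR v=s\,\calR v_1+v_2-(1-\psi)\,\calR Kv_2 .
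\]
On $B_s$ we have $|\psi|\le1-\alpha$, where $\alpha=s/(24J)$. Apply Claim~\ref{cl:poisson} (Appendix~\ref{app:claims}) to the sequences $(K^kv_1)_k$ and $(K^{k+1}v_2)_k$, using Eq.~\eqref{eq:power}. We obtain
\[
\int_{B_s}|\calR v|^2\le3\Big(s^2\,\frac{8\mu}\alpha|v_1|^2+2s|v_2|^2+9s^2\,\frac{8\mu}\alpha|v_2|^2\Big)\le C\mu Jsq .
\]

\emph{Case 2: $s<3\cdot2^{-J}$ and $H\ge\tau/\rho$.} The restriction of $A$ to $V$ has an inverse $A^{-1}$ of norm at most $H$, and the same holds on the complexification of $V$. Also $s\le1/(12H)$, so $|1-\psi|\le1/(4H)$ on $B_s$. The vector $x=\calR v$ has coordinate sum zero and satisfies $v=(1-\psi)x+\psi Ax$. Therefore
\[
|A^{-1}v|\ge\big(|\psi|-H|1-\psi|\big)|x|\ge|x|/2 .
\]
Let $\varpi$ be the Ces\`aro limit of $(P^\top)^k\one/n$. It is a probability vector with $A\varpi=0$ and entries at most $\mu/n$, so $n|\varpi|^2\le\mu$. By Eq.~\eqref{eq:split}, we have $v_1\in V$ and
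\[
A^{-1}v=sA^{-1}v_1+v_2-(\one^\top v_2)\,\varpi .
\]
Hence $|A^{-1}v|\le|v_1|+2\sqrt\mu\,|v_2|\le3\sqrt{\mu q}$. It follows that $|\calR v|^2\le36\mu q$ on $B_s$, so the integral is at most $72\mu sq$.
\end{proof}

\subsection{Algorithm \texorpdfstring{$\calM(H)$}{M(H)} is competitive}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The sets $B_{s_k}$, with $s_k=2^k/(t+1)$ and $k\ge0$, cover the circle $|z|=r$. If $t\le H$, then every $s_k$ is at least $1/(2H)>3\cdot2^{-J}$. So under either hypothesis of the theorem, Lemma~\ref{lem:scale} applies to all these sets. For $x\ge0$, splitting the following sum according to whether $s_k\le x$ gives
\[
\sum_{k\ge0}\frac{s_k}{s_k^2+x^2}\le\frac4{\max(s_0,x)}\le\frac{16}{1/t+x}.
\]
Apply this to the eigenvalues of $\rho|L|$. By Lemmas~\ref{lem:parseval}, \ref{lem:scale} and~\ref{lem:opt}, with $R=C\mu J$,
\begin{equation}\label{eq:loewner}
\Var(v^\top\theta^{(t)})\le R\,\sigma_d^2\,v^\top\big(t^{-1}I+\rho|L|\big)^{-1}v\le R\,v^\top S_tv\qquad\text{for all }v\in V .
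\end{equation}
Let $\Pi$ be the orthogonal projection onto $V$. By Eq.~\eqref{eq:loewner}, the vector $\sqrt R\,\Pi Z_t$ is distributed as $\Pi\theta^{(t)}$ plus an independent centered Gaussian vector. The function $\Phi^2$ is convex, and $\Phi\circ\Pi=\Phi$. Jensen's inequality gives
\[
\E\,\Phi(\theta^{(t)})^2\le R\,\E\,\Phi(Z_t)^2=R\cdot\OPT_t(\Phi).
\]
Since $J\le C\ln H$, the theorem follows.
\end{proof}

\section{The lower bound for anonymous agents}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. We replace each agent of a ring by a large layer of agents. A competitive algorithm must keep the fluctuations of the layer means far below the noise seen by one agent. The mean response of an agent to such a weak signal is almost linear, whatever its algorithm. This lets us apply Lemma~\ref{lem:causal}. The factor $\mu$ comes from even larger layers, which are forced to copy the errors of the ring.

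By scaling, assume $\sigma_d=\sigma_m=1$. We take $N_0$ sufficiently large.

\subsection{The network}

Let $w=N^{100}$. A layer \emph{watches} another layer if each of its agents gives equal weights to all agents of that layer, and no weight to any other agent.
\begin{itemize}
\item The \emph{ring} consists of layers $0,\dots,2N-1$, each of $w$ agents. Layer $k$ watches layer $k+1 \pmod{2N}$.
\item If $\mu\ge2$, there is also a \emph{tail} of layers $0',\dots,N'$, each of $(\mu-1)w$ agents. Layer $0'$ watches layer $1$ of the ring, and layer $(k+1)'$ watches layer $k'$.
\end{itemize}
There are between $N$ and $N^{102}$ agents. To compute the influence, place a unit mass on every agent and move it according to $P$. The mass of each layer advances one layer per step. A layer of the ring always holds the initial mass of one ring layer and of at most one tail layer, and sometimes holds both if there is a tail. A tail layer holds the initial mass of at most one tail layer. So the influence is exactly $\mu$.

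Now let $v\in V$. For $j\ge N+1$, the vector $(P^\top)^jv$ is supported on the ring and is constant on each layer. Its sum over $2N$ consecutive such values of $j$ therefore vanishes. Hence
\[
x=\frac1{2N}\sum_{j=N+1}^{3N}\ \sum_{k=0}^{j-1}(P^\top)^kv
\]
lies in $V$ and satisfies $L^\top x=v$ and $|x|\le3N\sqrt\mu\,|v|$. Thus $L^\top$ is invertible on $V$, and $\tau\le3N\sqrt\mu\le N^2$. This proves the first part of the theorem.

\subsection{Consequences of competitiveness}

Fix an anonymous algorithm that is $R$-competitive at rounds $1,\dots,N$. We may assume that $R\le\mu\ln N\le N^{1/4}\ln N$, since otherwise there is nothing to prove.

For an agent $a$, let $\theta_a,\eps_a\in\R^N$ list its positions and measurement noises in rounds $1,\dots,N$. Let $\delta_a\in\R^N$ list its drifts in rounds $0,\dots,N-1$. Let $\omega_a$ consist of its coins and of its measurement in round $0$, which is pure noise. We call $(\eps_a,\delta_a,\omega_a)$ the \emph{randomness} of $a$. Let $X_k\in\R^N$ be the mean of $\theta_a$ over layer $k$.

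An agent knows its own past moves, and can remove their effect from its measurements. By induction on the round, an agent $a$ that watches layer $k$ satisfies
\begin{equation}\label{eq:F}
\theta_a=\Gamma\delta_a+F(X_k+\eps_a-\Gamma\delta_a,\ \omega_a).
\end{equation}
Here $F$ is a measurable function, the same for all agents, and the $t$th coordinate of $F(y,\omega)$ depends only on $y_1,\dots,y_{t-1}$ and $\omega$.

Consequently, the trajectories in a layer depend only on the randomness of that layer and of the next $N-1$ layers in the direction of watching. In particular:
\begin{itemize}
\item $X_0$ and $X_N$ are independent, and so are $X_{0'}$ and $X_{N'}$;
\item $X_1$ is independent of the randomness of layers $0$ and $0'$.
\end{itemize}

Consider $N+1$ consecutive layers of equal size $w'$. A centralized algorithm can average the measurements within each layer and move each layer rigidly. It then faces a directed path, with both variances divided by $w'$. By Claim~\ref{cl:path} and competitiveness, summed over the $N$ rounds,
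\begin{equation}\label{eq:comp}
\E|X_0-X_N|^2\le\frac{CRN\ln N}w,
\qquad
\E|X_{0'}-X_{N'}|^2\le\frac{CRN\ln N}{(\mu-1)w}\quad\text{if }\mu\ge2 .
\end{equation}
By independence, these four vectors are square integrable. The vectors $X_k$ of the ring all have the same law. Let $\bar x$ be their mean, and put $\xi_k=\sqrt w\,(X_k-\bar x)$. Eq.~\eqref{eq:comp} gives
\begin{equation}\label{eq:xi}
\E|\xi_k|^2\le CRN\ln N\le N^{3/2}.
\end{equation}
Let $a$ be in layer $0$. Since $S_t\preceq tI$, competitiveness also gives $\E|\theta_a-X_1|^2\le2RN^2$. Together with Eq.~\eqref{eq:xi} and $\E|\Gamma\delta_a|^2\le N^2$, this implies
\begin{equation}\label{eq:U}
\E|\theta_a-\Gamma\delta_a-\bar x|^2\le N^3 .
\end{equation}

\subsection{The linear response of an agent}

Let $(\eps,\delta,\omega)$ be distributed as the randomness of one agent, and put $Z=\eps-\Gamma\delta$. Its covariance is $\Sigma=I+\Gamma\Gamma^\top$. For $x\in\R^N$, write $F_x=F(x+Z,\omega)-\bar x$ and $\nu(x)=\E|F_x|^2$. Whenever $\nu(x)<\infty$, define
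\[
g(x)=\E F_x,\qquad D(x)=\E[F_x\eps^\top].
\]
The matrix $D(x)$ is strictly lower triangular, and $\|D(x)\|_F^2\le\nu(x)$ by Bessel's inequality. Since $\E[\eps\mid Z]=\Sigma^{-1}Z$ and $\E[\delta\mid Z]=-\Gamma^\top\Sigma^{-1}Z$, we have
\begin{equation}\label{eq:stein}
D(x)=\E[F_xZ^\top]\,\Sigma^{-1},\qquad\E[F_x\delta^\top]=-D(x)\Gamma .
\end{equation}
Eq.~\eqref{eq:U} says that $\E\,\nu(X_1)\le N^3$. So we may define
\[
T=\E\,D(X_1),\qquad\eta=\sqrt w\,g(X_1).
\]
The matrix $T$ is strictly lower triangular. By Eq.~\eqref{eq:F}, $\eta$ is the conditional expectation of $\xi_0$ given all randomness outside layer $0$. In particular $\E\eta=0$.

Let $\calP$ be the orthogonal projection in $L^2$ onto the linear span of the coordinates of all the $\eps_a$ and $\delta_a$. We apply it to random vectors coordinate by coordinate. By the symmetry of the ring,
\[
Q=\Cov(\calP\xi_k)
\]
does not depend on $k$. The purpose of $\calP$ is to discard rare large moves, for which linearization fails. The following lemma is proved in Appendix~\ref{app:linear}.

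\begin{lemma}\label{lem:linear}
$\Cov(\calP\eta)\succeq TQT^\top-\frac19I$.
\end{lemma}

\subsection{No anonymous algorithm does better}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a$ be in layer $0$. The other trajectories in that layer are independent of $(\eps_a,\delta_a)$. So Eqs.~\eqref{eq:F} and~\eqref{eq:stein} give
\[
\E[\xi_0\eps_a^\top]=T/\sqrt w,\qquad\E[\xi_0\delta_a^\top]=(I-T)\Gamma/\sqrt w .
\]
The vectors $\xi_0$ and $\eta$ have the same correlations with the noises outside layer $0$, and $\eta$ is independent of the noises inside it. Therefore
\[
\calP\xi_0=\calP\eta+\frac1{\sqrt w}\sum_{a\in\text{layer }0}\big(T\eps_a+(I-T)\Gamma\delta_a\big),
\]
and the two summands are independent. Writing $B=(I-T)\Gamma\Gamma^\top(I-T)^\top$, we obtain
\begin{equation}\label{eq:Q}
Q=\Cov(\calP\eta)+TT^\top+B .
\end{equation}
For a unit vector $y$, let $\lambda=|T^\top y|$. By Eq.~\eqref{eq:gamma},
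\[
y^\top\big(TT^\top+\tfrac12B\big)y\ge\lambda^2+\tfrac18(1-\lambda)^2\ge\tfrac19 .
\]
So Eq.~\eqref{eq:Q} and Lemma~\ref{lem:linear} imply $Q-TQT^\top\succeq\frac12B$. Lemma~\ref{lem:causal} with $M=T$ now gives
\begin{equation}\label{eq:TQT}
\tr(TQT^\top)\ge\frac{\|T\Gamma\|_*^2}{2N}.
\end{equation}

By Eqs.~\eqref{eq:Q} and~\eqref{eq:xi}, $\|(I-T)\Gamma\|_F^2=\tr B\le\tr Q\le N^{3/2}$. Let $m=\lfloor\sqrt N\rfloor$. The sum of the $m$ largest singular values is a matrix norm, and is at most $\sqrt m\,\|\cdot\|_F$. Hence, by Eq.~\eqref{eq:gamma},
\[
\|T\Gamma\|_*\ge\sum_{k=1}^ms_k(\Gamma)-\sqrt m\,\|(I-T)\Gamma\|_F\ge\frac{N\ln N}{2\pi}-N .
\]
Combining this with Eq.~\eqref{eq:TQT} and Lemma~\ref{lem:linear}, we get
\[
\E|\eta|^2\ge\tr\Cov(\calP\eta)\ge\tr(TQT^\top)-N/9\ge cN\ln^2N .
\]

Finally, let $(X_-,X_+)$ be $(X_0,X_N)$ if $\mu=1$, and $(X_{0'},X_{N'})$ otherwise. In both cases the layer of $X_-$ watches layer $1$, so $\E[X_-\mid X_1]=\bar x+\eta/\sqrt w$. Since $X_-$ and $X_+$ are independent,
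\[
\E|X_--X_+|^2\ge\tr\Cov(X_-)\ge\frac{\E|\eta|^2}w\ge\frac{cN\ln^2N}w .
\]
By Eq.~\eqref{eq:comp}, the left-hand side is at most $CRN\ln N/(\mu w)$. Thus $R\ge c\mu\ln N$.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

On balanced networks, silent agents come within a logarithmic factor of a central unit, provided that they remember the past on many time scales. On general networks, the additional worst-case loss is the influence of the most influential agent. For anonymous agents, the product of these two factors is necessary in the sense of Theorem~\ref{thm:lower}.

Our two standing assumptions can be removed from Theorem~\ref{thm:upper} at an explicit cost.
\begin{itemize}
\item If $\sigma_d>\sigma_m$, run the algorithm with $\rho=1$. The first inequality of Eq.~\eqref{eq:loewner} still holds with $\rho=1$, and Lemma~\ref{lem:opt} holds with $\rho=\sigma_d/\sigma_m$ whatever this ratio is. The competitive ratio is therefore multiplied by at most $\sigma_d/\sigma_m$.
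\item If the initial positions are independent $\calN(0,\sigma_0^2)$ variables, the optimum does not decrease. The effect of $\theta^{(0)}$ on round $t$ equals that of a round-$0$ drift on round $t+1$, and $S_{t+1}\preceq2S_t$ for $t\ge1$. So for $t\le H-1$, or for all $t$ if $H\ge\tau/\rho$, the ratio is multiplied by at most $1+2\sigma_0^2/\sigma_d^2$.
\end{itemize}

Korman and Vacus asked whether their algorithm $\mathcal W^\star$ also minimizes the expected diameter on the complete graph. It does. They prove that it keeps the Kalman estimate of the relative positions at zero, and the convexity argument of Appendix~\ref{app:kalman} applies to $\Phi$ as well as to $\Phi^2$.

Several questions remain open. We do not know whether agents that know their own place in a balanced network can always achieve a constant ratio. We also do not know whether nonlinear anonymous agents can avoid the logarithm after a long initial phase, in which they could use their moves to assign roles. Lastly, our bounds are tight in the worst case, and it would be interesting to determine the price of silence of each individual network.

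\begin{thebibliography}{99}

\bibitem{ABHJ}
J.~Arbelaiz, B.~Bamieh, A.~E. Hosoi, and A.~Jadbabaie.
\newblock Optimal estimation in spatially distributed systems: how far to share measurements from?
\newblock {\em IEEE Transactions on Automatic Control}, 2025.

\bibitem{BJMP}
B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson.
\newblock Coherence in large-scale networks: dimension-dependent limitations of local feedback.
\newblock {\em IEEE Transactions on Automatic Control}, 57(9), 2012. arXiv:1112.4011.

\bibitem{BFF}
F.~Bullo, F.~Fagnani, and B.~Franci.
\newblock Finite-time influence systems and the wisdom of crowd effect.
\newblock {\em SIAM Journal on Control and Optimization}, 58(2), 2020. arXiv:1902.03827.

\bibitem{Dun}
N.~Dungey.
\newblock Subordinated discrete semigroups of operators.
\newblock {\em Transactions of the American Mathematical Society}, 363(4):1721--1741, 2011.

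\bibitem{Dur}
P.~L. Duren.
\newblock {\em Theory of $H^p$ Spaces}.
\newblock Academic Press, 1970.

\bibitem{GJ}
B.~Golub and M.~O. Jackson.
\newblock Na\"ive learning in social networks and the wisdom of crowds.
\newblock {\em American Economic Journal: Microeconomics}, 2(1):112--149, 2010.

\bibitem{HUU}
M.~Henzinger, J.~Upadhyay, and S.~Upadhyay.
\newblock Almost tight error bounds on differentially private continual counting.
\newblock In {\em Proceedings of SODA}, 2023.

\bibitem{JO}
A.~Jadbabaie and A.~Olshevsky.
\newblock Scaling laws for consensus protocols subject to noise.
\newblock {\em IEEE Transactions on Automatic Control}, 64(4), 2019. arXiv:1508.00036.

\bibitem{Kle}
J.~Kleinberg.
\newblock The small-world phenomenon: an algorithmic perspective.
\newblock In {\em Proceedings of STOC}, 2000.

\bibitem{KV}
A.~Korman and R.~Vacus.
\newblock Distributed alignment processes with samples of group average.
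\newblock {\em IEEE Transactions on Control of Network Systems}, 2022. arXiv:2102.00710.

\bibitem{OMG}
H.~G. Oral, E.~Mallada, and D.~F. Gayme.
\newblock Performance of single and double-integrator networks over directed graphs.
\newblock arXiv:1911.00791, 2019.

\bibitem{TMSB}
E.~Tegling, P.~Mitra, H.~Sandberg, and B.~Bamieh.
\newblock On fundamental limitations of dynamic feedback control in regular large-scale networks.
\newblock {\em IEEE Transactions on Automatic Control}, 64(12), 2019. arXiv:1710.02880.

\bibitem{Wang}
J.~Wang, J.~Liu, F.~Xiao, H.~Duan, and Y.~Zheng.
\newblock Robustness enhancement of consensus networks: the optimal memory depth.
\newblock arXiv:2605.29527, 2026.

\bibitem{Wit}
H.~S. Witsenhausen.
\newblock A counterexample in stochastic optimum control.
\newblock {\em SIAM Journal on Control}, 6(1):131--147, 1968.

\bibitem{XBK}
L.~Xiao, S.~Boyd, and S.-J. Kim.
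\newblock Distributed average consensus with least-mean-square deviation.
\newblock {\em Journal of Parallel and Distributed Computing}, 67(1):33--46, 2007.

\bibitem{YSL}
G.~F. Young, L.~Scardovi, and N.~E. Leonard.
\newblock Robustness of noisy consensus dynamics with directed communication.
\newblock In {\em Proceedings of the American Control Conference}, 2010.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:opt}}\label{app:kalman}

Write $\theta^{(t)}=U^{(t)}+W^{(t)}$, where $U^{(t)}$ is the sum of past moves and $W^{(t)}$ is the sum of past drifts. The corrected measurements
\[
\tilde Y^{(k)}=Y^{(k)}+LU^{(k)}=-LW^{(k)}+\eps^{(k)}
\]
do not depend on the algorithm. By induction, $U^{(t)}$ is a function of $\tilde Y^{(0)},\dots,\tilde Y^{(t-1)}$ and of the coins. Conversely, a centralized algorithm can realize any such function.

Let $\hat W$ be the conditional mean of $W^{(t)}$ given these measurements. The error $Z_t=W^{(t)}-\hat W$ is a centered Gaussian vector, independent of the measurements and of the coins. For every fixed $x$, convexity and the symmetry of $Z_t$ give
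\[
\E\,\Phi(Z_t)^2\le\tfrac12\,\E\,\Phi(Z_t+x)^2+\tfrac12\,\E\,\Phi(Z_t-x)^2=\E\,\Phi(Z_t+x)^2 .
\]
So every algorithm has cost at least $\E\,\Phi(Z_t)^2$, with equality when $U^{(t)}=-\hat W$.

The singular value decomposition of $L$ splits the estimation into independent scalar problems, one for each eigenvector of $|L|$. For an eigenvalue $s$, a random walk with step variance $\sigma_d^2$ is observed with gain $s$ and noise variance $\sigma_m^2$. Its prediction variance satisfies $a_0=0$ and
\[
a_{t+1}=\sigma_d^2+\frac{a_t}{1+s^2a_t/\sigma_m^2}.
\]
Thus $a_t=\sigma_d^2b_t(\rho s)$, and $\Cov(Z_t)=S_t$.

It remains to bound $b_t=b_t(x)$. All bounds hold for $b_1=1$. For $t\ge1$, the value $b_{t+1}=1+(1/b_t+x^2)^{-1}$ is increasing in $b_t$, and is at most $b_t+1$. If $b_t\le1+1/x$, then $1/b_t+x^2\ge x$, so $b_{t+1}\le1+1/x$.

For the lower bound, let $h(y)=y/(1+y)$, which is increasing and subadditive on $[0,\infty)$. If $1/b_t\le1/t+x$, then
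\[
\frac1{b_{t+1}}=h\Big(\frac1{b_t}+x^2\Big)\le h\Big(\frac1t\Big)+h(x+x^2)\le\frac1{t+1}+x .
\]
This completes the induction. \qed

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

We first show that the noise makes $g$ smooth. Suppose that $\nu(x)<\infty$ and $|h|\le1$. Put $\zeta=h^\top\Sigma^{-1}Z$ and $\kappa=\Var\zeta=h^\top\Sigma^{-1}h\le|h|^2$. Shifting the Gaussian vector $Z$ by $h$ gives $g(x+h)=\E[F_x\,e^{\zeta-\kappa/2}]$. By Eq.~\eqref{eq:stein}, $D(x)h=\E[F_x\zeta]$. Moreover,
\[
\E\big(e^{\zeta-\kappa/2}-1-\zeta\big)^2=e^\kappa-1-\kappa\le\kappa^2 .
\]
The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:taylor}
|g(x+h)-g(x)-D(x)h|\le\sqrt{\nu(x)}\;|h|^2 .
\end{equation}

Write $\xi=\xi_1$, and let $\|\cdot\|_2$ be the $L^2$ norm. By Eqs.~\eqref{eq:xi} and~\eqref{eq:U},
\[
\|\eta\|_2\le\|\xi\|_2\le N,\qquad\big\|\sqrt{\nu(X_1)}\big\|_2\le N^2,\qquad\|T\|_F\le N^2 .
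\]
Let $\tilde X$ be a copy of $X_1$ that is independent of everything else. Put $\tilde\xi=\sqrt w(\tilde X-\bar x)$, $\tilde\eta=\sqrt w\,g(\tilde X)$ and $\tilde D=D(\tilde X)$. Let $\Lambda=w^{1/5}$, and let $\calE$ be the event that $|\xi|\le\Lambda$ and $|\tilde\xi|\le\Lambda$. By Markov's inequality, $\Pr(|\xi|>\Lambda)\le N^2/\Lambda^2$.

Let $\gamma$ be any unit vector in the range of $\calP$. It is a standard Gaussian variable, and $(\gamma,X_1)$ is independent of $\tilde X$. Since $T=\E\tilde D$,
\begin{align*}
\E[(\eta-T\xi)\gamma]={}&\E\big[(\eta-\tilde D\xi)\,\gamma\,\one_{\calE^c}\big]
+\E\big[\big(\eta-\tilde\eta-\tilde D(\xi-\tilde\xi)\big)\,\gamma\,\one_{\calE}\big]\\
&+\E\big[(\tilde\eta-\tilde D\tilde\xi)\,\one_{|\tilde\xi|\le\Lambda}\big]\cdot\E\big[\gamma\,\one_{|\xi|\le\Lambda}\big].
\end{align*}
We bound the norms of the three terms.
\begin{enumerate}
\item As $\tilde D$ and $\xi$ are independent, $\|\eta-\tilde D\xi\|_2\le2N^3$. By H\"older's inequality, the first term is at most
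\[
2N^3\,(\E\gamma^4)^{1/4}\Pr(\calE^c)^{1/4}\le4N^4\Lambda^{-1/2}.
\]
\item On $\calE$, the vector $h=X_1-\tilde X$ satisfies $|h|\le2\Lambda/\sqrt w\le1$. By Eq.~\eqref{eq:taylor} at $x=\tilde X$, the second term is at most $4N^2\Lambda^2/\sqrt w$.
\item We have $\E|\tilde\eta-\tilde D\tilde\xi|\le2N^3$. Since $\E\gamma=0$, we also have $|\E[\gamma\one_{|\xi|\le\Lambda}]|=|\E[\gamma\one_{|\xi|>\Lambda}]|\le N/\Lambda$. So the third term is at most $2N^4/\Lambda$.
\end{enumerate}
The total is at most $10N^4w^{-1/10}=10N^{-6}$. Since $\gamma$ was arbitrary, every coordinate of $\Delta=\calP\eta-T\calP\xi$ has $L^2$ norm at most $10N^{-6}$. Hence $\|\Delta\|_2\le10N^{-5}$. Finally, $\|T\calP\xi\|_2\le N^3$, so
\[
\Cov(\calP\eta)\succeq TQT^\top-2\,\|T\calP\xi\|_2\,\|\Delta\|_2\,I\succeq TQT^\top-20N^{-2}I .
\]
For $N\ge14$, this proves the lemma. \qed

\section{Useful claims}\label{app:claims}

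\begin{claim}\label{cl:poisson}
Let $\psi$ be an analytic map of the open unit disc into itself, with $\psi(0)=0$. Let $u_0,u_1,\dots$ be vectors with $|u_k|^2\le M$, and let $0<r<1$ and $0<\alpha\le1$. Then, for the uniform probability measure on $|z|=r$,
\[
\int_{\{|\psi(z)|\le1-\alpha\}}\Big|\sum_{k\ge0}\psi(z)^ku_k\Big|^2\le\frac{8M}\alpha .
\]
\end{claim}

\begin{proof}
Let $\lambda=1-\alpha/2$ and $h(\zeta)=\sum_k\lambda^k\zeta^ku_k$. Let $d\zeta$ denote the uniform probability measure on the unit circle. By Parseval's identity, $\int|h|^2d\zeta\le M/(1-\lambda^2)\le2M/\alpha$.

Let $\mathsf P(a,\zeta)=(1-|a|^2)/|\zeta-a|^2$ be the Poisson kernel. If $|a|\le1-\alpha$ and $|\zeta|=1$, then $|a/\lambda-a|\le\alpha/2\le|\zeta-a|/2$. Hence $\mathsf P(a/\lambda,\zeta)\le4\,\mathsf P(a,\zeta)$. Since $|h|^2$ is subharmonic,
\[
\Big|\sum_ka^ku_k\Big|^2=|h(a/\lambda)|^2\le4\int\mathsf P(a,\zeta)\,|h(\zeta)|^2\,d\zeta .
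\]
Substitute $a=\psi(z)$ and integrate over $z$. For each $\zeta$, the function $z\mapsto\mathsf P(\psi(z),\zeta)$ is positive and harmonic, so its mean over the whole circle $|z|=r$ is $\mathsf P(0,\zeta)=1$. The claim follows.
\end{proof}

\begin{claim}\label{cl:tau}
If $P$ is doubly stochastic and strongly connected, and its positive entries are at least $p_{\min}$, then $\tau\le2n^2/p_{\min}$.
\end{claim}

\begin{proof}
Let $v\in V$ and $d=\max_iv_i-\min_iv_i$, so that $|v|^2\le nd^2$. Some simple path, with fewer than $n$ edges, joins a maximal coordinate to a minimal one. Applying the Cauchy--Schwarz inequality along this path gives
\[
|v|\,|L^\top v|\ge v^\top L^\top v=\frac12\sum_{i,j}P_{ij}(v_i-v_j)^2\ge\frac{p_{\min}\,d^2}{2n}\ge\frac{p_{\min}\,|v|^2}{2n^2}.\qedhere
\]
\end{proof}

\end{document}
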